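# Efficient Inference on Informative Local Average Treatment Effects Using Treatment Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Informative conditional local average treatment effects are complier effects given covariates of interest and two treatment propensity scores. Huber and Lee (2026) prove that a local linear estimator has the limit law of its oracle version, provided that the scores are estimated uniformly faster than the effect itself and that the index bias satisfies a continuity condition. We improve this theorem by using the first-stage residuals. Under its assumptions, a control variate lowers the asymptotic variance to the efficiency bound at almost every evaluation point. For first stages of small Rademacher complexity that satisfy a design condition, balancing weights remove both the continuity condition and the rate requirement, at no cost in variance. With one covariate of interest and a logit first stage in which $s$ of $p_n$ coefficients are nonzero, the admissible sparsity near the optimal bandwidth rises from $s\sqrt{\log p_n}\ll n^{3/14}$ to $s\log p_n\ll n^{5/14}$. We derive the minimax rate in this model. It shows that the exponent $5/14$ cannot be improved, even if the continuity condition is reinstated.

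## 1 Introduction

A propensity score can enter a causal analysis as a weight, or it can be part of the definition of the parameter. In the first role, orthogonal scores make its estimation error second order. In the second role it is a generated regressor, and its error determines which observations count as close to the evaluation point. The informative conditional local average treatment effect (ICLATE) of Huber and Lee (2026), henceforth HL, uses propensity scores in the second role. It conditions on a $d$-dimensional index $R$ that contains the covariates of interest and the treatment probabilities under both values of a binary instrument.

The main inference result of HL, their Theorem 3, gives asymptotic normality at the rate $\tau_n=\sqrt{nh^d}$, where $h$ is the bandwidth. It requires the uniform first-stage error $a_n$ to satisfy both $a_n/h\to0$ and $\tau_na_n\to0$. It also requires *projection continuity*: the part of the reduced-form effect that $R$ does not explain, called the index bias, must have conditional mean $O(a_n)$ given the estimated index. HL describe their accuracy requirement as sufficient but not minimal. They also compare two estimators and find that neither always has the smaller variance.

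A simple example shows that projection continuity can fail. Let the two scores be $\Lambda(\xi_0)$ and $\Lambda(\xi_1)$, where $\Lambda$ is the logistic cdf and $\xi_0,\xi_1$ are covariates, and let the evaluation point have $\xi_1=0$. Let $\sigma$ be a further covariate, an independent random sign, and suppose that the reduced-form effect is $c\,\sigma\operatorname{sign}(\xi_1)$. Its mean given the true index is zero. If the fitted second score is $\Lambda(\xi_1+\delta\sigma)$, its mean given the fitted index equals $-c$ at the evaluation point, however small $\delta>0$ is.

We address these issues with the residuals of the treatment equation, which we use locally as control variates and globally with balancing weights. The paper makes three contributions.

First, under the assumptions of HL's theorem, we obtain a variance that is no larger than that of either of their estimators, and generally smaller. It equals the efficiency bound for the chosen kernel and bandwidth. The one additional nuisance function only has to be estimated consistently, which is possible at almost every evaluation point without smoothness assumptions.

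Second, for structured first stages we obtain the same limit without projection continuity and without $\tau_na_n\to0$. The leading condition is a version of $a_n/h\to0$ in which a Rademacher complexity replaces the supremum norm. A design condition on the covariates is also needed, but it does not restrict the index bias.

Third, for the sparse logit first stage that HL use as their high-dimensional example, we show that the minimax rate is
$$
n^{-2/(d+4)}+\Big(\frac{s\log p_n}{n}\Big)^{4/(6+\min\{d,6\})}
$$
over a range of sparsity levels that includes the point where the two terms cross. For $d\le6$, projection continuity does not improve this rate.

The continuity condition goes back to Mammen, Rothe and Schienle (2012). Apart from HL, the closest work is Wu et al. (2026), who debias regressions on a scalar estimated propensity score. With nonzero index bias, their influence-function correction multiplies the order of the variance by $h^{-2}$, while their direct correction leaves the index-bias term in place. They name the relaxation of projection continuity and the derivation of lower bounds as open problems. We address both for the ICLATE, where $d\ge3$; our argument does not cover their scalar case. Hahn and Ridder (2013), Escanciano and Pérez-Izquierdo (2026), and Yang and Kimoto (2026) treat generated regressors for root-$n$ estimable parameters.

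Several of our tools are borrowed. The weights follow Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Learning the balance constraints on one subsample and applying the weights to treatment residuals from another also appears in Gu (2026), for the partially linear model. The control variate is analogous to the covariate adjustments of Noack, Olma and Rothe (2021). The minimax bound uses mixtures over sparse supports, as in Cai and Guo (2017). Our treatment of the doubly robust score and of projection continuity follows HL.

Section 2 gives the setting and Section 3 the estimator. Section 4 develops the asymptotic theory, Section 5 states the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 IV setting and notation

We observe $n$ independent copies of $W=(Y,D,Z,X)$, with outcome $Y$, binary treatment $D$, binary instrument $Z$, and covariates $X\in\mathbb R^{d_X}$. The law $P$ may depend on $n$. The constants $c,C$ do not, but they may change from line to line. Write
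$$
p(x)=\Pr(Z=1\mid X=x),\qquad \pi(z,x)=E[D\mid Z=z,X=x],\qquad \mu(z,x)=E[Y\mid Z=z,X=x],
$$
and $m(x)=\mu(1,x)-\mu(0,x)$. We maintain the usual IV assumptions. Given $X$, the instrument is independent of the potential outcomes and treatments and is excluded from the outcome equation. There are no defiers, $\pi(1,x)>\pi(0,x)$, and $0<p(x)<1$.

Let $\tilde X$ be a nonempty subvector of $X$ of fixed dimension. Set
$$
R=r_0(X)=(\tilde X^\top,\pi(0,X),\pi(1,X))^\top,\qquad r=(\tilde x^\top,\pi',\pi'')^\top,\qquad \Delta=\pi''-\pi',
$$
so that $d=\dim R\ge3$. Define
$$
H=\frac{Z}{p(X)}-\frac{1-Z}{1-p(X)},\qquad A=m(X)+H\{Y-\mu(Z,X)\},\qquad U=D-\pi(Z,X).
$$
With $\gamma(t)=E[A\mid R=t]$, Theorem 1 of HL identifies the ICLATE as
$$
\theta=E[Y(1)-Y(0)\mid \text{complier},\,R=r]=\gamma(r)/\Delta .
$$
The index bias is $\rho(X)=m(X)-\gamma(R)$. For a bounded function $\lambda(z,x)$, let
$$
A_\lambda=A-\lambda(Z,X)HU,\qquad \varepsilon_\lambda=A_\lambda-\gamma(R).
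$$
Then $E[\varepsilon_\lambda\mid X]=\rho(X)$ and $E[\varepsilon_\lambda\mid R]=0$ for every $\lambda$.

## 3 Estimation

For a kernel $K$, write
$$
K_h(t)=h^{-d}K(t/h),\qquad v(t)=(1,(t-r)^\top/h)^\top,\qquad F(t)=K_h(t-r)v(t).
$$
Let $\nabla F$ be the Jacobian of $F$ and $\mathbf e=(1,0,\dots,0)^\top$. For a function $g(z,x)$, let $\vec g=(0,\dots,0,g(0,X),g(1,X))^\top\in\mathbb R^d$. The average over an index set $I$ is $P_I$.

**Step 1 (Nuisance functions).** Split the sample, independently of the data, into a fixed number of folds $\mathcal I_l$ of comparable size. For each fold, use the remaining observations to fit $\hat\mu,\hat p,\hat\pi,\hat\lambda$ and to choose a convex, symmetric, uniformly bounded class $\mathcal G$ of functions of $(z,x)$. This class describes the directions in which $\hat\pi$ may err, and $\mathcal G=\{0\}$ is allowed. We suppress the fold subscript. Substituting the fits gives $\hat R,\hat H,\hat U,\hat A$ and $\hat A_\lambda=\hat A-\hat\lambda\hat H\hat U$.

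**Step 2 (Local linear regression).** Split each fold into two halves, called blocks. For each block $I$, compute
$$
\hat S=P_I[F(\hat R)v(\hat R)^\top],\qquad
\hat{\mathbf c}=(\hat c_0,h\hat{\mathbf c}_1^\top)^\top=\hat S^{-1}P_I[F(\hat R)\hat A_\lambda],\qquad
\hat\varepsilon=\hat A_\lambda-v(\hat R)^\top\hat{\mathbf c}.
$$

**Step 3 (Balancing).** The derivative of $\hat c_0$ with respect to $\hat\pi$ in direction $g$ is
$$
\hat\ell(g)=\mathbf e^\top\hat S^{-1}P_I\Big[\hat\varepsilon\,\nabla F(\hat R)\vec g-F(\hat R)\{\hat{\mathbf c}_1^\top\vec g-\hat\lambda\hat Hg(Z,X)\}\Big].\tag{3.1}
$$
Let $I'$ be the other block of the same fold and let $B_n=h^{-d/2}/\log n$. Take $(\hat w_i)_{i\in I'}$ to be the minimum-norm solution of the convex program
$$
\min_w\ \sup_{g\in\mathcal G}\big|\hat\ell(g)-P_{I'}[w\,g(Z,X)]\big|\quad\text{subject to}\quad P_{I'}[w^2]\le B_n^2.\tag{3.2}
$$

Summing over all blocks, the estimator and its variance estimator are
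$$
\hat\theta=\frac1\Delta\sum_I\frac{|I|}n\big\{\hat c_0+P_{I'}[\hat w\hat U]\big\},\qquad
\hat V=\frac{h^d}{\Delta^2}\sum_I\frac{|I|}nP_I\big[\{\mathbf e^\top\hat S^{-1}F(\hat R)\hat\varepsilon\}^2\big].
$$
Both are set to zero if some $\hat S$ is singular. If $\mathcal G=\{0\}$, then $\hat w=0$. Rescaling $\mathcal G$ leaves $\hat w$ unchanged, so the size of the first-stage error need not be known.

## 4 Asymptotic theory

### 4.1 Kernels, local regularity, and nuisance rates

Let $E_l$ denote expectation over a new observation, given the training sample of fold $l$. With $\Omega=1\{\|R-r\|_\infty\le2h\}$, define the local norms
$$
\|g\|_{h,q}=\big(h^{-d}E_l[\Omega|g|^q]\big)^{1/q}.
$$
For a function of $(z,x)$, $|g|$ stands for $\max_z|g(z,X)|$, and $\|g\|_2^2=E_l[g(Z,X)^2]$. Conditions on fitted functions are imposed for every fold.

**Assumption 1 (Kernel and bandwidth).** $K(u)=\prod_jk(u_j)$, where $k$ is a symmetric, continuously differentiable density supported on $[-1,1]$. If $\mathcal G\neq\{0\}$, then $k'$ is Lipschitz. The bandwidth satisfies $n^{-1/d+c}\le h\le n^{-c}$ for large $n$.

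**Assumption 2 (Local regularity).** We have $c\le p(X)\le1-c$. There is a fixed bounded open box $\mathcal N\ni r$, with closure in $\{t:0<t_{d-1}<t_d<1\}$, on which the following hold.

(i) $R$ has a density $f\in[c,C]$ that is continuous at $r$, uniformly in $n$.

(ii) $\gamma$ and its first two derivatives are bounded by $C$.

(iii) $E[|A|^{2+\nu}\mid R]\le C$ for a fixed $\nu\in(0,2]$, and $\operatorname{var}(Y\mid Z,X)\le C$.

**Assumption 3 (Nuisance functions).** The fits satisfy $\hat p\in[c,1-c]$, $\hat\pi\in[0,1]$, and $|\hat\lambda|\le C$. For some nonrandom $\lambda$ with $|\lambda|\le C$,
$$
\|\hat\mu-\mu\|_{h,2}+\|\hat p-p\|_{h,2}+\|\hat\lambda-\lambda\|_{h,2}=o_p(1),\qquad
\tau_n\|\hat\mu-\mu\|_{h,2}\|\hat p-p\|_{h,2}=o_p(1).
$$

For a compactly supported kernel, Assumptions 8–10 of HL imply Assumptions 1–3, except for the condition on $\hat\lambda$. Proposition 1 deals with that condition.

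### 4.2 Generated-regressor error

Let $e=\pi-\hat\pi$, so that $R-\hat R=\vec e$. We give two alternative conditions. The first is implied by Assumption 11 of HL.

**Assumption 4 (Fast first stage and projection continuity).** We have $\|e\|_\infty=O_p(a_n)$, $a_n/h\to0$, and $\tau_na_n\to0$. With probability approaching one, $|E_l[\rho(X)\mid\hat R]|\le C\|e\|_\infty$ almost surely on $\{\hat R\in\mathcal N\}$.

For the second, define the Rademacher complexity
$$
\mathfrak R(\mathcal G)=\sup\ E\sup_{g\in\mathcal G}\Big|\sum_i\sigma_iu_i\,g(z_i,x_i)\Big|.
$$
The $\sigma_i$ are independent random signs, and the outer supremum is over finite sequences $(u_i,z_i,x_i)$ with $\sum_iu_i^2=1$. We take $\mathcal G$ to have a countable subset that is dense under pointwise convergence. An $\ell_1$ ball of radius $a$ over $p_n\geq2$ bounded regressors has $\mathfrak R\le Ca\sqrt{\log p_n}$. A ball of radius $a$ in a reproducing kernel Hilbert space with bounded kernel has $\mathfrak R\le Ca$.

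**Assumption 5 (Structured first stage).** For deterministic sequences $\epsilon_n,\varsigma_n,\mathfrak r_n,\kappa_n,\zeta_n$:

(i) $\|e\|_{h,4}=O_p(\epsilon_n)$ with $\epsilon_n=o(h)$, and $\max_{i\in\mathcal I_l}\|\hat R_i-R_i\|_\infty=o_p(h)$.

(ii) $e=M_ng_0+\bar e$, where $M_n$, $g_0$, and $\bar e$ are determined by the training sample, $g_0\in\mathcal G$, $M_n=O_p(1)$, and $\|\bar e\|_2+\|\bar e\|_{h,2}=O_p(\varsigma_n)$.

(iii) $\mathfrak R(\mathcal G)=O_p(\mathfrak r_n)$.

(iv) With probability approaching one, $\|g\|_{h,2}\le\kappa_n\|g\|_2+\zeta_n$ for all $g\in\mathcal G$, where $\kappa_n=o(hB_n)$.

Assumption 5 does not involve the outcome. Part (iv) limits how strongly functions in $\mathcal G$ can concentrate near $\{R=r\}$. It allows the correction to be spread over the whole sample, with weights of root mean square $O_p(\kappa_n/h)$. For bounded $\kappa_n$, such weights add variance of order $(nh^2)^{-1}$, which is negligible against $(nh^d)^{-1}$ because $d\ge3$.

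### 4.3 Pointwise inference

Define
$$
\phi_\lambda(W)=\frac{K_h(R-r)\,\varepsilon_\lambda}{f(r)\Delta},\qquad V(\lambda)=h^dE[\phi_\lambda(W)^2].
$$

**Theorem 1 (Asymptotic normality).** *Let Assumptions 1–3 hold, together with one of the following.*

*(a) Assumption 4 holds and $\mathcal G=\{0\}$. Set $\mathcal E_n=0$.*

*(b) Assumption 5 holds. Set*
$$
\mathcal E_n=\frac{\mathfrak r_n}{h}+\frac{\tau_n\epsilon_n^2}{h^2}+\frac{\tau_n\zeta_n}{h}+\frac{\sqrt n\,\varsigma_n}{\log n}.
$$

*(c) Assumption 5(i) holds and $\mathcal G=\{0\}$. Set $\mathcal E_n=\tau_n\epsilon_n/h$.*

*Then $\hat V-V(\lambda)=o_p(1)$ and*
$$
\tau_n(\hat\theta-\theta)=\frac{\tau_n}n\sum_{i=1}^n\phi_\lambda(W_i)+O_p(\tau_nh^2+\mathcal E_n)+o_p(1).\tag{4.1}
$$
*If also $nh^{d+4}\to0$, $\mathcal E_n\to0$, and $\liminf V(\lambda)>0$, then*
$$
\tau_n(\hat\theta-\theta)/\hat V^{1/2}\xrightarrow{d}N(0,1).\tag{4.2}
$$

The best choice of $\lambda$ is the observed contrast between treated and untreated units,
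$$
\lambda^*(z,x)=E[Y\mid D=1,Z=z,X=x]-E[Y\mid D=0,Z=z,X=x].
$$
It is bounded on $\{R\in\mathcal N\}$, since $\pi(1-\pi)\lambda^{*2}\le\operatorname{var}(Y\mid Z,X)$. We set it to zero elsewhere.

**Proposition 1 (Variance reduction).** *Let Assumptions 1 and 2 hold.*

*(i) For every bounded $\lambda$ and all large $n$,*
$$
V(\lambda)=V(\lambda^*)+\frac{h^d\,E[K_h(R-r)^2H^2U^2(\lambda-\lambda^*)^2]}{f(r)^2\Delta^2}.\tag{4.3}
$$

*(ii) Suppose that $P$ does not depend on $n$ and $E|Y|<\infty$. There is a bounded estimator $\hat\lambda$ such that $\|\hat\lambda-\lambda^*\|_{h,2}=o_p(1)$ at Lebesgue-almost every evaluation point in $\mathcal N$.*

The denominator score of HL is $\pi(1,X)-\pi(0,X)+HU$. The variance in their Theorem 3 is therefore the limit of $V(\lambda)$ for $\lambda\equiv\theta$, and their estimator with a known denominator corresponds to $\lambda\equiv0$. Theorem 1(a) and Proposition 1 thus improve on both estimators under HL's assumptions.

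At almost every $r$, the gain over their Theorem 3 is strict unless $\lambda^*(Z,X)=\theta$ almost surely given $R=r$. Because $\lambda^*$ includes selection bias, this equality typically fails when an instrument is needed. In HL's simulation design with zero index bias, truncated normal moments give $\operatorname{var}(A_\theta\mid R=r)\approx10.4$ and $\operatorname{var}(A_{\lambda^*}\mid R=r)\approx9.0$.

### 4.4 Sparse first stages

**Assumption 6 (Sparse logit).** We have $\pi(z,x)=\Lambda(b(z,x)^\top\beta)$ for known regressors $b(z,x)\in[-C,C]^{p_n}$, with $p_n\geq 2$, $\|\beta\|_0\le s$, and $\|\beta\|_2\le C$. For all unit vectors $u$, all $z\in\{0,1\}$, and almost all $t\in\mathcal N$,
$$
E\,e^{(b(z,X)^\top u)^2/C}\le2,\qquad E[(b(Z,X)^\top u)^2]\ge c,\qquad E[(b(z,X)^\top u)^4\mid R=t]\le C.
$$

Let $\epsilon_n=\sqrt{s\log p_n/n}$ and $\hat\pi=\Lambda(b^\top\hat\beta)$, where $\hat\beta$ has the usual lasso rates
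$$
\|\hat\beta-\beta\|_2=O_p(\epsilon_n),\qquad\|\hat\beta-\beta\|_1=O_p(\sqrt s\,\epsilon_n).\tag{4.4}
$$
Define $\mathcal G_1=\{\Lambda'(b^\top\hat\beta)\,b^\top u:\|u\|_1\le1\}$. For this class, (3.2) is a second-order cone program that does not involve $s$.

**Corollary 1 (Sparse logit inference).** *Suppose that Assumptions 1–3 and 6 and condition (4.4) hold, that $nh^{d+4}\to0$, and that $\liminf V(\lambda)>0$. Then (4.2) holds if either*

*(i) $\mathcal G=\mathcal G_1$ and $s\log p_n=o(\sqrt n\,h)$, or*

*(ii) $\mathcal G=\{0\}$ and $s\log p_n=o(h^{2-d})$.*

Lemma B.5 of HL requires $s\sqrt{\log p_n}=o(\min\{h^{-d/2},\sqrt n\,h\})$, and projection continuity must be assumed separately. For $d=3$ and their bandwidth $h\asymp n^{-6/35}$, the sparsity exponent rises from $18/70$ to $23/70$. As $h$ approaches the optimal order $n^{-1/7}$, it rises from $3/14$ to $5/14$.

## 5 Lower bounds

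### 5.1 Efficiency

Undersmoothed estimators can be compared only for a given kernel and bandwidth. We therefore state the bound for
$$
\theta_h(P)=\Delta^{-1}\int K_h(t-r)\gamma(t)\,dt,
$$
which equals $\theta+O(h^2)$ under Assumption 2.

**Theorem 2 (Efficiency bound).** *Let Assumptions 1 and 2 hold and $\liminf V(\lambda^*)>0$. For every $\delta>0$ there are $M<\infty$ and laws $P_{n,u}$ of $W$, $|u|\le M$, with the following properties. They share $p$, $\pi$, and the law of $R$ with $P=P_{n,0}$, and $\chi^2(P_{n,u},P)=O(1/n)$. For large $n$, every estimator $\tilde\theta$ satisfies*
$$
\sup_{|u|\le M}\tau_n^2E_{n,u}\{\tilde\theta-\theta_h(P_{n,u})\}^2\ge(1-\delta)V(\lambda^*).
$$
*If the conditions for (4.2) hold at $P$ with $\lambda=\lambda^*$, then $\tau_n\{\hat\theta-\theta_h(P_{n,u})\}/V(\lambda^*)^{1/2}\xrightarrow{d}N(0,1)$ under each $P_{n,u}$.*

The bound applies even when both propensity functions are known. It is stated for the nonparametric model of the observed data.

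The submodels also respect the IV assumptions under a slackness condition. Suppose that, on $\{R\in\mathcal N\}$, the compliers' conditional laws of $Y(1)$ and $Y(0)$ are at least $c$ times those of the always takers and never takers, respectively. The construction has $dP_{n,u}/dP\to1$ uniformly, so the implied complier densities stay nonnegative for large $n$. This suffices for compatibility with the IV model (Kitagawa, 2015).

### 5.2 The minimax rate with a sparse first stage

Consider separate logits in the two instrument groups. That is, let $b(z,x)=((1-z)(1,x^\top),\,z(1,x^\top))^\top$ and $p_n=2d_X+2$. Let $\mathcal P_n$ contain the laws that satisfy the IV assumptions and Assumptions 2 and 6, with $p\equiv1/2$, $|Y|\le1$, and $f$ Lipschitz on $\mathcal N$ with constant $C$. The constants $C$ and $1/c$ are fixed and sufficiently large, depending on $\mathcal N$ and $r$.

Let $\mathcal P_n^{\rm pc}\subset\mathcal P_n$ contain the laws for which
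$$
|E[\rho(X)\mid q(X)]|\le C\|q-r_0\|_\infty\quad\text{almost surely on }\{q(X)\in\mathcal N\}\tag{5.1}
$$
for every index $q$ obtained from $r_0$ by changing $\beta$. The supremum norm is over the support of $X$. This is HL's projection continuity for the whole logit class.

**Theorem 3 (Minimax rate).** *Suppose that $s\ge4$, that $p_n\ge s^2n^\delta$ for a fixed $\delta>0$, and that $s\log p_n\le n^{\max\{1/2,\,d/(d+6)\}}$. Let*
$$
\psi_n=n^{-2/(d+4)}+(s\log p_n/n)^{4/(6+\min\{d,6\})}.
$$

*(i) There is an estimator, which may depend on $s$, with error $O_p(\psi_n)$ uniformly over $\mathcal P_n$.*

*(ii) For some $c'>0$ and all large $n$,*
$$
\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_n}P\big(|\tilde\theta-\theta|\ge c'\psi_n\big)\ge1/4.
$$

*(iii) If $d\le6$ and $\log p_n\le n^{2/(d+4)}$, part (ii) also holds for $\mathcal P_n^{\rm pc}$.*

In this range, the oracle rate $n^{-2/(d+4)}$ is therefore attainable if and only if
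$$
s\log p_n=\begin{cases}O\big(n^{(d+2)/(2d+8)}\big),&3\le d\le6,\\[2pt] O\big(n^{(d-2)/(d+4)}\big),&d\ge6.\end{cases}
$$
These are the two thresholds of Corollary 1 at $h=n^{-1/(d+4)}$.

## 6 Conclusion

Treatment residuals improve inference on the ICLATE in two ways. As control variates, they lower the variance of the oracle local linear estimator to the efficiency bound. With balancing weights, they remove the first-order effect of the generated regressors without changing that variance. For sparse logit first stages, the resulting sparsity thresholds are sharp at the optimal bandwidth.

The second improvement uses the structure of the first stage. Assumptions 4 and 5 are not nested, and we do not claim that projection continuity can be dropped for an arbitrary learner at HL's rates. All results are pointwise in $r$.

# Appendices

## A Proofs for Section 4

Section A.1 states three lemmas, which Section A.2 combines to prove Theorem 1. Section A.3 proves Proposition 1 and Corollary 1. The lemmas are proved in Section A.4.

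Fix a block $I$ in fold $l$. Assumption 4 implies Assumption 5(i) with $\epsilon_n=a_n$, so Assumptions 1–3 and 5(i) hold in all cases of Theorem 1. They are in force in the lemmas.

We may suppose that $|e|\le h$ everywhere. Under Assumption 4 this holds with probability approaching one. Otherwise, redefine $\hat\pi(\cdot,x)=\pi(\cdot,x)$ wherever $\max_z|e(z,x)|>h$. With probability approaching one this affects no observation in the fold, and the identity in Assumption 5(ii) will be used only at those observations.

For $t$ on the segment joining $R$ and $\hat R$, we then have
$$
\|F(t)\|\le Ch^{-d}\Omega,\qquad\|\nabla F(t)\|\le Ch^{-d-1}\Omega,\qquad \Omega\|v(t)\|\le C.\tag{A.1}
$$
If $k'$ is Lipschitz, $\nabla F$ has Lipschitz constant at most $Ch^{-d-2}\Omega$ on this segment. For functions of $W$ determined by the training sample, the conditional Markov and Chebyshev inequalities give
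$$
\begin{aligned}
|a|\le Ch^{-d}\Omega|g_1||g_2|&\ \Longrightarrow\ P_I|a|=O_p(\|g_1\|_{h,2}\|g_2\|_{h,2}),\\
|a|\le Ch^{-d}\Omega|g_1|&\ \Longrightarrow\ (P_I-E_l)a=O_p(\tau_n^{-1}\|g_1\|_{h,2}).
\end{aligned}\tag{A.2}
$$

Write $\varepsilon=\varepsilon_\lambda$ and $\mathbf c=(\gamma(r),h\nabla\gamma(r)^\top)^\top$. Since $\hat U=U+e(Z,X)$,
$$
\hat A_\lambda-v(\hat R)^\top\mathbf c=\varepsilon+\eta+\Xi+\Gamma,\tag{A.3}
$$
where
$$
\eta=\hat A-A-(\hat\lambda\hat H-\lambda H)U,\qquad \Xi=\gamma(R)-v(R)^\top\mathbf c,\qquad\Gamma=\nabla\gamma(r)^\top\vec e-\hat\lambda\hat He(Z,X).
$$
Here $\|\varepsilon\|_{h,2}\le C$, $\Omega|\Xi|\le Ch^2$, and $|\Gamma|\le C|e|$. The contribution of the generated regressors is
$$
T=P_I\big[\{F(\hat R)-F(R)\}\varepsilon+F(\hat R)\Gamma\big].
$$

### A.1 Preliminary lemmas

**Lemma A.1 (Local linear fit).** *We have $\|\eta\|_{h,2}=o_p(1)$, $\hat S^{-1}=O_p(1)$, $\mathbf e^\top\hat S^{-1}=\mathbf e^\top/f(r)+o_p(1)$, and*
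$$
\hat c_0-\gamma(r)=\Delta P_I[\phi_\lambda]+\mathbf e^\top\hat S^{-1}T+O_p(h^2)+o_p(\tau_n^{-1}).
$$
*Moreover, $T=O_p(\epsilon_n/h)$ and $\|\hat{\mathbf c}-\mathbf c\|=O_p(\tau_n^{-1}+h^2+\epsilon_n/h)$. Under Assumption 4, $T=o_p(\tau_n^{-1})$.*

**Lemma A.2 (Linearization).** *If $k'$ is Lipschitz, then*
$$
\mathbf e^\top\hat S^{-1}T+\hat\ell(e)=O_p(h^2+\epsilon_n^2/h^2)+o_p(\tau_n^{-1}).
$$

**Lemma A.3 (Balance).** *Under Assumption 5,*
$$
P_{I'}[\hat w\hat U]-\hat\ell(e)=O_p\Big(\frac{\mathfrak r_n}{h\tau_n}+\frac{\zeta_n}h+B_n\varsigma_n\Big)+o_p(\tau_n^{-1}).
$$

### A.2 Asymptotic normality

**Proof of Theorem 1.** In cases (a) and (c), $\hat w=0$, and (4.1) follows from Lemma A.1 by summing over blocks.

In case (b) with $\mathcal G\ne\{0\}$, combine the three lemmas. The terms $\hat\ell(e)$ cancel, and $\tau_nB_n=\sqrt n/\log n$, which gives (4.1). In case (b) with $\mathcal G=\{0\}$, we have $e=\bar e$. Then (A.1) and (A.2) give $T=O_p(\varsigma_n/h)=O_p(B_n\varsigma_n)$, and Lemma A.1 suffices.

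The variables $\tau_n\phi_\lambda(W_i)/n$ are independent and centered, and their variances sum to $V(\lambda)=O(1)$. By Assumption 2, their absolute moments of order $2+\nu$ sum to $O(\tau_n^{-\nu})$. Lyapunov's theorem thus gives (4.2) once $\hat V$ is shown to be consistent.

By Lemma A.1, (A.1), and Assumption 5(i), uniformly over $i\in I$,
$$
\big|\mathbf e^\top\hat S^{-1}F(\hat R_i)-K_h(R_i-r)/f(r)\big|\le o_p(1)\,h^{-d}\Omega_i.
$$
By (A.3),
$$
\hat\varepsilon-\varepsilon=\eta+\Xi+\Gamma-v(\hat R)^\top(\hat{\mathbf c}-\mathbf c).\tag{A.4}
$$
Hence $h^{-d}P_I[\Omega(\hat\varepsilon-\varepsilon)^2]=o_p(1)$, while $h^{-d}P_I[\Omega\varepsilon^2]=O_p(1)$. These bounds imply
$$
h^dP_I\big[\{\mathbf e^\top\hat S^{-1}F(\hat R)\hat\varepsilon/\Delta-\phi_\lambda\}^2\big]=o_p(1).
$$
Finally, the von Bahr–Esseen inequality gives $E|h^dP_I[\phi_\lambda^2]-V(\lambda)|^{1+\nu/2}=O(\tau_n^{-\nu})$. Therefore $\hat V-V(\lambda)=o_p(1)$. ∎

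### A.3 Variance reduction and sparse first stages

**Proof of Proposition 1.** (i) Because $D$ is binary, $E[Y\mid D,Z,X]=\mu(Z,X)+\lambda^*U$ on $\{R\in\mathcal N\}$. With $\tilde Y=Y-E[Y\mid D,Z,X]$, this gives
$$
\varepsilon_{\lambda^*}=\rho(X)+H\tilde Y,\qquad\varepsilon_\lambda=\varepsilon_{\lambda^*}+(\lambda^*-\lambda)HU.\tag{A.5}
$$
The two terms in the second sum are orthogonal given $X$, since $E[U\mid Z,X]=0$ and $E[\tilde Y\mid D,Z,X]=0$. This proves (4.3).

(ii) In each of the four $(D,Z)$ cells of the training sample, average $Y$ over a ball of radius $n^{-1/(2d_X)}$ around $x$, with $0/0=0$. Devroye (1981) shows that such a window estimator converges in mean at almost every $x$, for any design and any integrable response, if the radius tends to zero and $n$ times its $d_X$th power diverges. On $\{R\in\mathcal N\}$, the law of $X$ in each cell is equivalent to its marginal law.

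Let $\hat\lambda$ be the difference between the treated and untreated fits, clipped at a constant that bounds $|\lambda^*|$. By bounded convergence,
$$
G_N(x)=\sup_{n\ge N}E\max_z|\hat\lambda(z,x)-\lambda^*(z,x)|^2
$$
decreases to zero for almost every $x$ with $r_0(x)\in\mathcal N$. So $g_N(t)=f(t)E[G_N(X)\mid R=t]$ decreases to zero almost everywhere on $\mathcal N$. Almost every $r$ is a Lebesgue point of all the $g_N$. At such a point,
$$
\limsup_nE\|\hat\lambda-\lambda^*\|_{h,2}^2\le4^dg_N(r)
$$
for every $N$. Let $N\to\infty$. ∎

**Proof of Corollary 1.** We first show that, under Assumptions 1, 2, and 6 and condition (4.4),
$$
\epsilon_n\sqrt{\log n}=o(h)\ \Longrightarrow\ \text{Assumption 5 holds for }\mathcal G=\sqrt s\,\epsilon_n\mathcal G_1,\text{ with }\mathcal E_n=O(\sqrt n\,\epsilon_n^2/h)\text{ in case (b)}.\tag{A.6}
$$
This class gives the same estimator as $\mathcal G_1$.

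Put $u=\beta-\hat\beta$. Taylor's theorem gives $|e|\le|b^\top u|$ and $e=\Lambda'(b^\top\hat\beta)b^\top u+\bar e$ with $|\bar e|\le|b^\top u|^2$. The conditional fourth moments give $\|e\|_{h,4}=O_p(\epsilon_n)$. Since $u$ is independent of the fold, the sub-Gaussian bound gives $\max_{i\in\mathcal I_l}\|\hat R_i-R_i\|_\infty=O_p(\epsilon_n\sqrt{\log n})$. This verifies part (i) of Assumption 5. Part (ii) holds with $\varsigma_n=\epsilon_n^2$, by (4.4) and the conditional and unconditional fourth moments. Part (iii) holds with $\mathfrak r_n=\sqrt s\,\epsilon_n\sqrt{\log p_n}=\sqrt n\,\epsilon_n^2$.

For part (iv), the Cauchy–Schwarz and Markov inequalities yield a constant $M$ such that, with $b=b(Z,X)$,
$$
E\big[(b^\top u)^2\,1\{|b^\top\beta|\le M,\ |b^\top\beta'|\le M\}\big]\ge c\|u\|_2^2/2\tag{A.7}
$$
for all vectors $u$ and all $\beta'$ with $\|\beta'-\beta\|_2\le 2C$. With probability approaching one, every $g=\Lambda'(b^\top\hat\beta)b^\top u$ therefore satisfies $\|g\|_{h,2}\le C\|u\|_2\le C'\|g\|_2$. So part (iv) holds with constant $\kappa_n$ and $\zeta_n=0$, because $hB_n\to\infty$. Since $d\ge3$, each term of $\mathcal E_n$ is $O(\sqrt n\,\epsilon_n^2/h)$. This proves (A.6).

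In case (i) of the corollary, $\epsilon_n^2/h^2=o((\sqrt n\,h)^{-1})$. In case (ii), $\epsilon_n^2/h^2=o(\tau_n^{-2})$. Both bounds are polynomially small, so the premise of (A.6) holds. Theorem 1(b) now proves (i). Theorem 1(c) proves (ii), because $(\tau_n\epsilon_n/h)^2=h^{d-2}s\log p_n$. ∎

### A.4 Proofs of the preliminary lemmas

**Proof of Lemma A.1.** Let $\delta_z=\hat\mu(z,X)-\mu(z,X)$. Then
$$
\hat A-A=\Big(1-\frac Z{\hat p}\Big)\delta_1-\Big(1-\frac{1-Z}{1-\hat p}\Big)\delta_0+(\hat H-H)\{Y-\mu(Z,X)\}.
$$
On $\{R\in\mathcal N\}$, it follows that
$$
E_l[\eta\mid X]=(\hat p-p)\Big(\frac{\delta_1}{\hat p}+\frac{\delta_0}{1-\hat p}\Big),\qquad
E_l[\eta^2\mid X]\le C\big(|\hat\mu-\mu|^2+|\hat p-p|^2+|\hat\lambda-\lambda|^2\big).
$$
Thus $\|\eta\|_{h,2}=o_p(1)$. By (A.2) and the product rate in Assumption 3,
$$
P_I[a(X)\eta]=o_p(\tau_n^{-1})\tag{A.8}
$$
for any function $a$ determined by the training sample with $|a|\le Ch^{-d}\Omega$.

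A change of variables and (A.2) give $P_I[F(R)v(R)^\top]=f(r)\operatorname{diag}(1,k_2I_d)+o_p(1)$, where $k_2=\int u^2k(u)\,du$. Replacing $R$ by $\hat R$ changes each summand by at most $Ch^{-d-1}\Omega|e|$, and hence the average by $O_p(\epsilon_n/h)=o_p(1)$. This proves the claims about $\hat S$.

By (A.3), (A.8), and the bound on $\Xi$,
$$
\hat{\mathbf c}-\mathbf c=\hat S^{-1}\{P_I[F(R)\varepsilon]+T\}+O_p(h^2)+o_p(\tau_n^{-1}).
$$
The average $P_I[F(R)\varepsilon]$ is centered and is $O_p(\tau_n^{-1})$. By (A.1) and (A.2), $T=O_p(\epsilon_n/h)$. The expansion of $\hat c_0$ and the bound on $\hat{\mathbf c}-\mathbf c$ follow.

Under Assumption 4, $P_I[F(\hat R)\Gamma]=O_p(a_n)$. The other part of $T$ has conditional mean
$$
E_l[F(\hat R)\rho(X)]=E_l\big[F(\hat R)E_l\{\rho(X)\mid\hat R\}\big]=O_p(a_n),
$$
and by (A.2) it differs from this mean by $O_p(\tau_n^{-1}a_n/h)$. All three terms are $o_p(\tau_n^{-1})$. ∎

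**Proof of Lemma A.2.** By (3.1), the left side equals $\mathbf e^\top\hat S^{-1}(T_1+T_2+T_3)$, where
$$
\begin{aligned}
T_1&=P_I\big[\{F(\hat R)-F(R)+\nabla F(\hat R)\vec e\,\}\varepsilon\big],\\
T_2&=P_I\big[(\hat\varepsilon-\varepsilon)\nabla F(\hat R)\vec e\,\big],\\
T_3&=P_I\big[F(\hat R)\vec e^{\,\top}\big]\{\nabla\gamma(r)-\hat{\mathbf c}_1\}.
\end{aligned}
$$
Since $R=\hat R+\vec e$, the term in braces in $T_1$ is bounded by $Ch^{-d-2}\Omega|e|^2$. Hence $T_1=O_p(h^{-2}\|e\|_{h,4}^2)=O_p(\epsilon_n^2/h^2)$.

In $T_2$, substitute (A.4). The term in $\eta$ is $o_p(\tau_n^{-1})$ by (A.8), because $\|\nabla F(\hat R)\vec e\|\le Ch^{-d}\Omega$. By (A.2), the other three terms are $O_p(h\epsilon_n)$, $O_p(\epsilon_n^2/h)$, and $\|\hat{\mathbf c}-\mathbf c\|\,O_p(\epsilon_n/h)$. The last bound also holds for $T_3$, since $\|\nabla\gamma(r)-\hat{\mathbf c}_1\|\le\|\hat{\mathbf c}-\mathbf c\|/h$. Lemma A.1 and $\epsilon_n=o(h)$ complete the proof. ∎

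**Proof of Lemma A.3.** We construct a feasible point of (3.2) with small imbalance. Expanding $\hat\varepsilon$ in (3.1) gives
$$
\hat\ell(g)=\sum_j\hat\alpha_jP_I[a_j(W)g(z_j,X)],\tag{A.9}
$$
where $z_j\in\{0,1\}$ and the number of terms depends only on $d$. Each $\hat\alpha_j$ is an entry of $\hat S^{-1}$, possibly multiplied by an entry of $\hat{\mathbf c}$, and so is $O_p(1)$. The functions $a_j$ are determined by the training sample, and $|a_j|\le Ch^{-d-1}\Omega(1+|\hat A_\lambda|)$.

Put $Q=C\|1+|\hat A_\lambda|\|_{h,2}=O_p(1)$ and $\ell_j(g)=E_l[a_jg(z_j,X)]$. Then
$$
E_l[a_j^2]\le Q^2h^{-d-2},\qquad|\ell_j(g)|\le Qh^{-1}\|g\|_{h,2}.
$$

Condition on a training sample for which Assumption 5(iv) holds. Let $\kappa'=Q\kappa_n/h$ and $\zeta'=Q\zeta_n/h$. In $L_2(P_{Z,X})\times\mathbb R$, the convex set $\{(g,\ell_j(g)-\zeta'):g\in\mathcal G\}$ is disjoint from the open convex cone $\{(u,y):y>\kappa'\|u\|_2\}$. By the Hahn–Banach theorem, some continuous linear functional is positive on the cone and nonpositive on the set. As $(0,1)$ lies in the cone, we may normalize this functional to $y-E_l[w_ju]$ for some $w_j\in L_2(P_{Z,X})$. Using the symmetry of $\mathcal G$, we obtain
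$$
\|w_j\|_2\le\kappa',\qquad\sup_{g\in\mathcal G}|\ell_j(g)-E_l[w_jg]|\le\zeta'.
$$

Symmetrization and the definition of $\mathfrak R$ give, conditionally on the training sample,
$$
E\sup_{g\in\mathcal G}\big|(P_I-E_l)[a_jg(z_j,X)]\big|\le2\,\mathfrak R(\mathcal G)\sqrt{E_l[a_j^2]/|I|}=O_p\Big(\frac{\mathfrak r_n}{h\tau_n}\Big).
$$
In the same way, $\sup_{g}|(P_{I'}-E_l)[w_jg]|=O_p(\mathfrak r_n\kappa_n/(h\sqrt n))$, which is of smaller order.

The weights $w=\sum_j\hat\alpha_jw_j(Z,X)$ satisfy $P_{I'}[w^2]=O_p(\kappa_n^2/h^2)=o_p(B_n^2)$. They are thus feasible with probability approaching one, and the optimality of $\hat w$ gives
$$
\sup_{g\in\mathcal G}\big|\hat\ell(g)-P_{I'}[\hat wg]\big|=O_p\Big(\frac{\mathfrak r_n}{h\tau_n}+\frac{\zeta_n}h\Big).\tag{A.10}
$$

Now write
$$
P_{I'}[\hat w\hat U]-\hat\ell(e)=M_n\{P_{I'}[\hat wg_0]-\hat\ell(g_0)\}+P_{I'}[\hat w\bar e]-\hat\ell(\bar e)+P_{I'}[\hat wU].
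$$
The first term is controlled by (A.10). The second is $O_p(B_n\varsigma_n)$ by the Cauchy–Schwarz inequality. The third is $O_p(\varsigma_n/h)=O_p(B_n\varsigma_n)$ by (A.9) and (A.2).

For the last term, condition on the training sample, on block $I$, and on $(Z_i,X_i)_{i\in I'}$. The weights are then fixed, and the $U_i$, $i\in I'$, are independent, centered, and bounded by one. Hence $P_{I'}[\hat wU]=O_p(B_n/\sqrt n)=o_p(\tau_n^{-1})$. ∎

## B Proofs for Section 5

### B.1 Efficiency

**Proof of Theorem 2.** Write $\varepsilon_*=\varepsilon_{\lambda^*}$ and $\langle a,a'\rangle=\int K(y)^2E[aa'\mid R=r+hy]\,dy$. Then
$$
V(\lambda^*)=\frac{\langle\varepsilon_*,\varepsilon_*\rangle}{f(r)\Delta^2}+o(1).
$$
By (A.5) and Jensen's inequality, both $\rho(X)$ and $H\tilde Y$ have bounded conditional moments of order $2+\nu$ given $R\in\mathcal N$. Truncate each at a fixed level $L$. Center the first given $R$ and the second given $(D,Z,X)$, and call the results $\omega_1$ and $\omega_2$. The sum $\omega=\omega_1+\omega_2$ is bounded and satisfies $\langle\omega-\varepsilon_*,\omega-\varepsilon_*\rangle\le CL^{-\nu}$.

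With $k_n=\tau_n^{-1}K((R-r)/h)$, define
$$
\frac{dP_{n,u}}{dP}=(1+uk_n\omega_1)(1+uk_n\omega_2).
$$
For large $n$ this is a density. The centering preserves the law of $(D,Z)$ given $X$ and the law of $R$. Since $E[k_n^2]=O(1/n)$, the chi-squared bound holds. Under $P_{n,u}$, the regression function is
$$
\gamma(R)+uk_nE[\varepsilon_*\omega\mid R]+u^2k_n^2E[\omega_1\omega_2H\tilde Y\mid R].
$$
Uniformly in $|u|\le M$, we therefore have $\tau_n\,\partial_u\theta_h(P_{n,u})=\langle\varepsilon_*,\omega\rangle/\Delta+o(1)$. The Fisher information of the sample is $f(r)\langle\omega,\omega\rangle+o(1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared mean derivative of the target, divided by the sum of the mean sample information and the prior information. The squared-cosine prior on $[-M,M]$ has information below $10/M^2$. The normalized maximal risk is thus at least
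$$
\frac{\langle\varepsilon_*,\omega\rangle^2/\Delta^2}{f(r)\langle\omega,\omega\rangle+10/M^2}-o(1).
$$
This exceeds $(1-\delta)V(\lambda^*)$ when $L$, $M$, and $n$ are large.

Finally, the log likelihood ratio is $u\sum_ik_{ni}\omega(W_i)-u^2f(r)\langle\omega,\omega\rangle/2+o_p(1)$. The covariance of its linear term with the leading term of (4.1) is $u\langle\varepsilon_*,\omega\rangle/\Delta+o(1)$, which equals $\tau_n\{\theta_h(P_{n,u})-\theta\}+o(1)$. Le Cam's third lemma, applied along subsequences on which these moments converge, gives the last claim. ∎

### B.2 The minimax rate

Throughout, $\epsilon_n=\sqrt{s\log p_n/n}$ and $d_*=\min\{d,6\}$.

**Proof of Theorem 3(i).** Let $\mathcal B$ be the set of $s$-sparse vectors with Euclidean norm at most $C$ and entries in $n^{-1}\mathbb Z$. Since $p_n\ge n^\delta$, we have $\log|\mathcal B|=O(s\log p_n)$. Some element of $\mathcal B$ is within $\sqrt s/n$ of $\beta$.

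Let $\hat\beta$ minimize the training sum of squares of $D-\Lambda(b^\top\beta')$ over $\beta'\in\mathcal B$. For least squares over a finite class with bounded responses and candidates, the expected squared $L_2$ error is at most twice the best error in the class plus $C(1+\log|\mathcal B|)/n$ (Györfi et al., 2002, Theorem 7.1). So $\|e\|_2=O_p(\epsilon_n)$. By (A.7) and the mean value theorem, $\|\hat\beta-\beta\|_2\le C\|e\|_2$. As $\hat\beta-\beta$ is $2s$-sparse, (4.4) follows.

Take $\hat p=1/2$, $\hat\mu=\hat\lambda=0$, and $h=\psi_n^{1/2}$. The response is then $HY$, which is bounded and has conditional mean $m(X)$. The proof of (4.1) applies with $HY$ in place of $A_\lambda$ and $\eta=0$.

The bandwidth satisfies Assumption 1, $\tau_n^{-1}\le h^2$, and $\epsilon_n\le h^{(6+d_*)/4}$. In particular, (A.6) applies. For $d\le6$, use $\mathcal G_1$, which gives
$$
\mathcal E_n/\tau_n=O(\epsilon_n^2h^{-1-d/2})=O(h^2).
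$$
For $d>6$, use case (c), which gives $\mathcal E_n/\tau_n=\epsilon_n/h\le h^2$. Thus $\hat\theta-\theta=O_p(\psi_n)$ along every sequence of laws in $\mathcal P_n$, and hence uniformly. ∎

**Proof of Theorem 3(ii).** It suffices to obtain the larger of the two terms of $\psi_n$. Steps 1–4 treat the second term and Step 5 the first.

*Step 1: Construction.* Let
$$
\Psi(t)=(t_1,\dots,t_{d-2},\Lambda(t_{d-1}),\Lambda(t_d)),\qquad t_r=\Psi^{-1}(r),\qquad \mathbf u=(0,\dots,0,1,1)^\top.
$$
Let $X=(\xi,\sigma)$, where $\sigma$ consists of $d_X-d$ independent random signs. The vector $\xi\in\mathbb R^d$ is independent of $\sigma$, and its first $d-2$ coordinates are $\tilde X$. It has a fixed smooth density $f_\xi$ with compact support in $\{t_{d-1}<t_d\}$, equal to a constant $f_0>0$ on a neighborhood of $\Psi^{-1}(\overline{\mathcal N})$. Let $Z$ be an independent fair coin.

For a small constant $\iota>0$, set
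$$
h=\epsilon_n^{4/(6+d_*)},\qquad\epsilon=\iota\epsilon_n,\qquad\alpha=\iota h^3/\epsilon_n.
$$
The second term of $\psi_n$ equals $h^2$, and $\epsilon/h\to0$. The restriction on $s\log p_n$ means that $nh^{d+6}\le1$. Consequently,
$$
\alpha\le\iota,\qquad\alpha\epsilon=\iota^2h^3,\qquad\alpha^2h^d\le\epsilon^2,\qquad n\alpha^2\epsilon^2h^d\le\iota^4.\tag{B.1}
$$

Let $N=\lfloor s/2\rfloor-1\ge s/5$. For a set $J$ of $N$ coordinates of $\sigma$, let $T_J=N^{-1/2}\sum_{j\in J}\sigma_j$. Let $g(y)=\operatorname{sign}(y)\min\{|y|,(4-|y|)_+\}$. Choose a smooth $\varphi$, supported in $[-1,1]^d$, with $|\varphi|\le1$ and $\varphi(y)=-y_d$ near zero. Define $P_{J,\pm}$ by
$$
R=\Psi(\xi+\epsilon T_J\mathbf u),\qquad m(X)=\pm\alpha\,\varphi\Big(\frac{\xi-t_r}h\Big)g(T_J),
$$
$$
\Pr(Y=y\mid D,Z,X)=\frac{1+yZm(X)}2,\qquad y\in\{-1,1\}.
$$
The first equation specifies both treatment propensities, which we abbreviate as $\pi_0<\pi_1$.

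*Step 2: The laws belong to $\mathcal P_n$.* Where $m\ne0$, we have $\pi_1-\pi_0\ge\Delta/2\ge|m|$ for small $\iota$ and large $n$. Give always takers, compliers, and never takers the probabilities $\pi_0$, $\pi_1-\pi_0$, and $1-\pi_1$. Give them sign-valued potential outcomes with the following conditional means:

- zero for $Y(1)$ of always takers;
- $m$ for $Y(0)$ of never takers;
- $m\pi_1/(\pi_1-\pi_0)$ for $Y(1)$ of compliers;
- $-m(1-\pi_1)/(\pi_1-\pi_0)$ for $Y(0)$ of compliers.

These means lie in $[-1,1]$ and reproduce $P_{J,\pm}$. Thus the IV assumptions hold.

The density of $\Psi^{-1}(R)$ is $f^\circ(t)=Ef_\xi(t-\epsilon T_J\mathbf u)$. It has bounded derivatives and tends to $f_0$ uniformly on a neighborhood of $\Psi^{-1}(\overline{\mathcal N})$. Because $Eg(T_J)=0$, the function $\gamma^\circ=\gamma\circ\Psi$ is given there by
$$
\gamma^\circ(t)=\pm\frac{\alpha f_0}{f^\circ(t)}\,E\Big[g(T_J)\Big\{\varphi\Big(\frac{t-t_r-\epsilon T_J\mathbf u}h\Big)-\varphi\Big(\frac{t-t_r}h\Big)\Big\}\Big].\tag{B.2}
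$$
Its derivatives of order $j\le2$ are $O(\alpha\epsilon h^{-j-1})=O(1)$. So Assumption 2 and the Lipschitz condition on $f$ hold.

The coefficient vector has $2N+2\le s$ nonzero entries and bounded norm. The regressors are bounded, sub-Gaussian, and nondegenerate. Given $R=\Psi(t)\in\mathcal N$, the law of $\sigma$ has density $f_\xi(t-\epsilon T_J\mathbf u)/f^\circ(t)\le C$ relative to the uniform law. This gives the conditional fourth moments, so Assumption 6 holds.

*Step 3: Separation.* Since $ET_J^2=1$ and $ET_J^4\le3$,
$$
E[T_Jg(T_J)]\ge E[T_J^21\{|T_J|\le2\}]\ge1/4.
$$
At $t=t_r$, the term in braces in (B.2) equals $\epsilon T_J/h$ whenever $g(T_J)\ne0$ and $n$ is large. Hence $\theta(P_{J,\pm})=\pm\theta_n$, where $\theta_n\ge c\iota^2h^2$ does not depend on $J$.

*Step 4: Distance between the mixtures.* Let $\bar P_\pm$ be the average of $P_{J,\pm}^{\otimes n}$ over $J$. Under a reference law $P_0$, let $(\xi,Z,D)$ have its marginal law under $P_{J,\pm}$, which does not depend on $J$ or on the sign. Let $Y$ and the coordinates of $\sigma$ be independent random signs, independent of $(\xi,Z,D)$. The law $P_0$ need not belong to $\mathcal P_n$.

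Put $O=(\xi,Z,D,Y)$. For either sign,
$$
L_J=\frac{dP_{J,\pm}}{dP_0}=(1+a_J)\{1+YZm(X)\},
$$
where $1+a_J$ is the ratio of the conditional probabilities of $D$. We have $E_0[a_J\mid O]=E_0[m(X)\mid O]=0$ and $|a_J|\le C\epsilon(1+|T_J|)$. Therefore $\bar L=E_0[L_J\mid O]$ satisfies $|\bar L-1|\le C\alpha\epsilon\,|\varphi((\xi-t_r)/h)|$, and
$$
E_0\bar L^2\le1+C\alpha^2\epsilon^2h^d,\qquad E_0(L_J-1)^2\le C(\epsilon^2+\alpha^2h^d).
$$

Given $O$, $L_J$ is a symmetric function of $(\sigma_j)_{j\in J}$. It thus has an expansion $\sum_{S\subset J}c_{|S|}(O)\prod_{j\in S}\sigma_j$, with coefficients that do not depend on $J$ and $c_0=\bar L$. Let $N'=|J\cap J'|$. As in Hoeffding (1948), the inequality $\binom{N'}i\le\frac{N'}N\binom Ni$ for $i\ge1$ gives
$$
E_0[L_JL_{J'}]=E_0\sum_{i\ge0}\binom{N'}ic_i^2\le E_0\bar L^2+\frac{N'}NE_0(L_J-1)^2.
$$

Now draw $J$ and $J'$ independently and uniformly. For $x\ge1$,
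$$
Ex^{N'}=\sum_i(x-1)^iE\binom{N'}i\le\sum_i\binom Ni\Big(\frac{Nx}{d_X-d}\Big)^i\le\exp\Big(\frac{N^2x}{d_X-d}\Big).
$$
Together with (B.1) and $n\epsilon^2/N\le5\iota^2\log p_n$, this yields
$$
1+\chi^2(\bar P_\pm,P_0^{\otimes n})=E\big[(E_0L_JL_{J'})^n\big]\le\exp\Big(C\iota^4+\frac{N^2p_n^{C\iota^2}}{d_X-d}\Big),
$$
where $C$ does not depend on $\iota$.

Since $s\le n$, we have $N^2\le p_n^{2/(2+\delta)}$, while $d_X-d\sim p_n/2$. For small $\iota$ and large $n$, both divergences are thus at most $1/4$. The total variation distance between $\bar P_+$ and $\bar P_-$ is then at most $1/2$. Hence every estimator satisfies $\bar P_+(\tilde\theta\le0)+\bar P_-(\tilde\theta>0)\ge1/2$. Under some $P_{J,\pm}$, its error is at least $\theta_n$ with probability at least $1/4$.

*Step 5: The first term.* Use the same design with $\epsilon=0$, $h=n^{-1/(d+4)}$, and $m(X)=\pm\iota h^2\varphi_0((\xi-t_r)/h)$. Here $\varphi_0$ is smooth and compactly supported, with $\varphi_0(0)=1$. As in Step 2, both laws belong to $\mathcal P_n$, and $\theta=\pm\iota h^2/\Delta$. Each has chi-squared divergence at most $C\iota^2h^{d+4}=C\iota^2/n$ from the law with $m=0$. The testing argument of Step 4 completes the proof. ∎

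**Proof of Theorem 3(iii).** The laws in Step 5 have $\rho=0$. It remains to verify (5.1) for $P_{J,\pm}$ when the second term of $\psi_n$ is the larger one, that is, when $h\ge n^{-1/(d+4)}$. Let $\delta_q=\|q-r_0\|_\infty$. Since $\rho$ is bounded, we may assume that $\delta_q$ is below a small constant.

Write $\epsilon T_J\mathbf u=M_0\sigma$, and let $\|\cdot\|_1$ denote the entrywise matrix norm. Because $d\le6$, we have $s\log p_n\le\sqrt n$, and so $\|M_0\|_1=2\epsilon\sqrt N\le2\iota$. The true logits are therefore bounded, and those of $q$ differ from them by at most $C\delta_q$.

These differences are affine in $(\xi,\sigma)$. The support of $X$ is the product of a fixed set with nonempty interior and the full sign cube, so their coefficients have $\ell_1$ norm at most $C\delta_q$. It follows that
$$
\Psi^{-1}(q(X))=a+G(\xi+M\sigma),\qquad\|a\|_1+\|G-I_d\|_1+\|M-M_0\|_1\le C\delta_q,
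$$
with $G$ invertible. Conditioning on $q(X)$ is thus the same as conditioning on $t=\xi+M\sigma$.

If $q(X)\in\mathcal N$ and $\iota,\delta_q$ are small, all points $t-M\sigma'$ and $t-M_0\sigma'$, for sign vectors $\sigma'$, lie where $f_\xi=f_0$. So $\sigma$ is conditionally uniform, and $\gamma^\circ(t)=E\,m(t-M_0\sigma,\sigma)$. Since $\gamma^\circ$ is Lipschitz,
$$
\begin{aligned}
E[\rho(X)\mid\xi+M\sigma=t]&=E\big[m(t-M\sigma,\sigma)-\gamma^\circ(t-(M-M_0)\sigma)\big]\\
&=\pm\alpha\operatorname{cov}\{g(T_J),\Phi(\sigma)\}+O(\delta_q),
\end{aligned}
$$
where
$$
\Phi(\sigma)=\varphi\Big(\frac{t-t_r-M\sigma}h\Big)-\varphi\Big(\frac{t-t_r-M_0\sigma}h\Big).
$$

Flipping $\sigma_j$ leaves $g(T_J)$ unchanged if $j\notin J$. If $j\in J$, it changes $g(T_J)$ by at most $2/\sqrt N$ and changes $\Phi$ by at most
$$
C\Big\{\frac{\|(M-M_0)_{\cdot j}\|_1}h+\frac{\epsilon\,\delta_q}{\sqrt N\,h^2}\Big\}.
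$$
The same quantities bound the $j$th Doob martingale increments of the two functions. The covariance is the sum of the expected products of these increments, so
$$
\alpha\,|\operatorname{cov}\{g(T_J),\Phi(\sigma)\}|\le C\delta_q\Big(\frac\alpha{h\sqrt N}+\frac{\alpha\epsilon}{h^2}\Big).
$$
By (B.1), $\alpha\epsilon/h^2\le h$ and
$$
\frac{\alpha^2}{h^2N}\le\frac{C\log p_n}{nh^{d+2}}\le Cn^{-2/(d+4)}\log p_n\le C.
$$
This proves (5.1). ∎
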